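# The exact uniqueness bound for large Candecomp/Parafac arrays when ranks and k-ranks coincide and one component matrix is random

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kruskal's sufficient condition for uniqueness of a Candecomp/Parafac solution is not necessary, even when ranks and k-ranks coincide. This is known from examples in which all three component matrices are random. We ask how far the condition can be relaxed when only one of them is random. Let $A$ ($I\times r$) and $B$ ($J\times r$) be fixed, with k-ranks $I$ and $J$, and let $C$ ($K\times r$) be random. Suppose that $I$, $J$ and $K$ are at least $c\lceil (I+J-1)/(K+1)\rceil^8$, where $c$ is an absolute constant. We show that uniqueness holds with probability 1 for all such $A$ and $B$ if and only if $I+J\ge r+1+r/K$. For large $n\times n\times n$ arrays this reads $r\le 2n-3$. In a range just beyond the bound, and again for large arrays, uniqueness fails exactly when $A$ and $B$ are equivalent to Vandermonde matrices with common nodes.

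*Keywords:* Candecomp; Parafac; Three-way arrays; Uniqueness; k-rank; Vandermonde matrices

## 1. Introduction

Candecomp/Parafac (CP), introduced by Carroll and Chang (1970) and Harshman (1970), writes the fitted part of a real $I\times J\times K$ array as a sum of $r$ rank-1 arrays. In terms of the $K$ slices,

$$X_k=\sum_{i=1}^r c_{ki}\,a_ib_i',\qquad k=1,\dots,K, \tag{1}$$

where $a_i$, $b_i$ and $c_i$ are the columns of the component matrices $A$ ($I\times r$), $B$ ($J\times r$) and $C$ ($K\times r$). The solution is called *essentially unique*, or unique for short, if the array determines these matrices up to rescaling and jointly permuting their columns.

Kruskal (1977) gave a sufficient condition for uniqueness, and Ten Berge and Sidiropoulos (2002) conjectured it to be necessary when ranks and k-ranks coincide. Stegeman and Ten Berge (2006) refuted this. In their $3\times4\times6$ example, $A$, $B$ and $C$ are all random, and uniqueness holds with probability 1. Such an example uses more about each matrix than its k-rank. It is natural to ask what remains when two of the matrices are known *only* to have ranks equal to their k-ranks, and the third is random.

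The two extreme situations are well studied. Without randomness, Kruskal's inequality is sharp (Derksen, 2013), and it allows about $3n/2$ components in an $n\times n\times n$ array. Its generalization by Lovitz and Petrov (2023) gives nothing more when ranks and k-ranks coincide. With three random matrices, uniqueness extends to order $n^2$ components (Bocci et al., 2014). Closest to our question are the conditions of Domanov and De Lathauwer (2013) and Kothari et al. (2024), which require more of $A$ and $B$ than their k-ranks. The latter authors reach $r\le(1-\varepsilon)(I+J)$ for large $K$ and comparable $I$ and $J$, and they verify their conditions for three generic matrices.

In the present paper we determine the exact bound for one random matrix, provided that the array is large in the sense stated in the abstract. Section 2 contains the results, and Sections 3–5 contain the main proof.

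## 2. Kruskal's condition with one random component matrix

The k-rank $k_A$ is the largest number $k$ such that any $k$ columns of $A$ are linearly independent. Kruskal's condition is $k_A+k_B+k_C\ge 2r+2$. When ranks and k-ranks coincide, we may remove redundant rows and assume

$$k_A=I,\qquad k_B=J. \tag{2}$$

We call $C$ random if its elements have a joint density. Statements "with probability 1" refer to $C$ only, with $A$ and $B$ held fixed. For random $C$ and $K\le r$, Kruskal's condition becomes

$$I+J\ge r+1+(r-K+1). \tag{3}$$

We will compare this with

$$I+J\ge r+1+r/K. \tag{4}$$

Throughout, we write $e=I+J-1-r$, so that (4) means $r\le eK$.

We call $(A,B)$ a *Vandermonde pair* if nonsingular row transformations and rescaling of columns bring it to the form

$$a_i=(1,t_i,\dots,t_i^{I-1})',\qquad b_i=(1,t_i,\dots,t_i^{J-1})', \tag{5}$$

with distinct real nodes $t_1,\dots,t_r$. For $r\ge\max(I,J)$ such a pair satisfies (2). We start with an example, based on the classical argument of Prony and Sylvester, which shows that (4) cannot be weakened.

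**Example 1.** Vandermonde pairs with $r>eK$

Let $I,J\ge2$, let $A$ and $B$ be as in (5), and let $C$ be arbitrary. For a polynomial $f$, put $L_k(f)=\sum_i c_{ki}f(t_i)$. The elements of $X_k$ are the values of $L_k$ at $1,t,\dots,t^{I+J-2}$.

Since $r>eK$, there is a nonzero real vector $z$ with $\sum_i z_it_i^lc_i=0$ for $0\le l<e$. (For $e\le0$ there is no condition.) Let $w$ be the monic polynomial of degree $r$ with $w(t_i)=\varepsilon z_i$. For small $\varepsilon\ne0$ it has $r$ distinct real roots, and some $t_i$ is not among them.

Each $L_k$ vanishes on the multiples of $w$ of degree at most $r+e-1=I+J-2$. On polynomials of at most this degree, $L_k$ is therefore a linear combination of the evaluations at the roots of $w$. This gives a second solution, with these roots as nodes. Hence the solution is not unique for any $C$.

Our results are as follows. In both theorems $c$ is a sufficiently large absolute constant.

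**Theorem 1.** *Let $m=\lceil (I+J-1)/(K+1)\rceil$. Suppose that $\min(I,J,K)\ge cm^8$ and $r\ge\max(I,J)$, and let $C$ be random. Then the solution is unique with probability 1 for every pair $(A,B)$ satisfying (2) if and only if (4) holds.*

For $I=J=n$ with $n$ large, the size condition holds as soon as $K$ exceeds a constant multiple of $n^{8/9}$. For $K=n$ the exact bound is $r\le2n-3$.

Theorem 1 follows from a result on individual pairs, which also reaches beyond (4).

**Theorem 2.** *Let $(A,B)$ satisfy (2), and suppose that*

$$e\ge1,\qquad \min(I,J,K)\ge ce^8,\qquad r\le(e+1)K-ce^5. \tag{6}$$

*If $(A,B)$ is a Vandermonde pair and $r>eK$, then the solution is not unique for any $C$. In all other cases it is unique with probability 1 for random $C$.*

**Proof of Theorem 1 from Theorem 2.** Necessity of (4) is Example 1. Condition (4) is equivalent to $r\le I+J-1-m$. In the case of equality we have $e=m$ and $r\le eK$. Then (6) holds and Theorem 2 gives uniqueness. For smaller $r$, append columns to $A$ and $B$, preserving (2), and append independent random columns to $C$. Any subset of the components of a unique solution is again a unique solution. $\square$

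The sufficiency in Theorem 1 extends to arbitrary $A$ and $B$, with $I$ and $J$ replaced by $k_A$ and $k_B$ everywhere. Indeed, choose matrices $L$ and $M$, with $k_A$ and $k_B$ rows, such that $LA$ and $MB$ have k-ranks $k_A$ and $k_B$. Then $LA$, $MB$ and $C$ are determined with probability 1. The column-wise Kronecker products of $C$ with $MB$ and with $LA$ then have full column rank (Liu and Sidiropoulos, 2001), and this determines $A$ and $B$.

## 3. The span of an alternative solution

We now assume (2) and (6). We will often use $\max(I,J)\le r\le2eK$. All constants in the notation $O(\cdot)$ are absolute, and $c$ is chosen large in comparison with them.

Regard the elements of $C$ as indeterminates, and let $F$ be the algebraic closure of the field $\mathbb R(C)$. By elimination of quantifiers for algebraically closed fields, uniqueness over $F$ implies uniqueness for all real $C$ outside the zero set of a nonzero polynomial. So suppose that there is an alternative solution over $F$,

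$$X_k=\sum_{j=1}^s d_{kj}\,g_jh_j',\qquad s\le r,$$

and take $s$ minimal. We must show that $(A,B)$ is a Vandermonde pair and that $r>eK$.

Put $P_i=a_ib_i'$ and $Q_j=g_jh_j'$. Let $\mathcal P$ and $\mathcal Q$ be their respective spans over $F$, and let $\mathcal S=\mathcal P+\mathcal Q$. The $Q_j$ are independent by minimality of $s$. Define

$$v=\dim\mathcal S-\dim\mathcal P.$$

In this section we prove that $v=O(e^2)$.

For subspaces $U\subseteq F^I$ and $V\subseteq F^J$, let $T(U,V)=U\otimes F^J+F^I\otimes V$, viewed as a space of $I\times J$ matrices. The first lemma uses a shortening argument familiar from products of linear codes (cf. Mirandola and Zémor, 2015).

**Lemma 1.** *Let $\mathcal A\subseteq F^I$ and $\mathcal B\subseteq F^J$ be nonzero subspaces. The vectors $(x'P_iy)_{i\le r}$, with $x\in\mathcal A$ and $y\in\mathcal B$, span a space of dimension at least $\dim\mathcal A+\dim\mathcal B-e-1$.*

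**Proof.** We use induction on $\dim\mathcal A+\dim\mathcal B$, and may assume that this sum exceeds $e+1$. By (2), at most $I-\dim\mathcal A$ of the $a_i$ are orthogonal to $\mathcal A$, and at most $J-\dim\mathcal B$ of the $b_i$ are orthogonal to $\mathcal B$. These numbers add up to less than $r$, so some index $i$ is of neither kind.

One of the two subspaces, say $\mathcal A$, has dimension at least 2. Replace it by $\{x\in\mathcal A:x'a_i=0\}$. This makes the $i$th coordinate vanish identically, and so lowers the dimension of the span by at least 1. $\square$

Taking the full spaces shows that the $P_i$ are independent. Taking the annihilators of proper subspaces $U$ and $V$ gives

$$\dim(\mathcal P\cap T(U,V))\le\dim U+\dim V, \tag{7}$$

$$\dim(\mathcal S\cap T(U,V))\le\dim U+\dim V+v. \tag{8}$$

By Sylvester's inequality, a combination of exactly $n\ge2$ of the $P_i$ has rank at least $\min(n,I)+\min(n,J)-n\ge2$. If $v=0$, each $Q_j$ would therefore be a multiple of some $P_i$, and the two solutions would coincide. Hence $v\ge1$.

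By the *number of parameters* of a subfield of $F$ we mean its transcendence degree over $\mathbb R$.

**Lemma 2.** *Let $F_1$ be a field between $\mathbb R$ and $F$. If $Cz=0$ for $\delta$ independent vectors $z\in F_1^r$, then $F_1$ has at least $K\delta$ parameters.*

**Proof.** Over $F_1$, some $\delta$ columns of $C$ are combinations of the others. Hence $F_1(C)$ has transcendence degree at most $K(r-\delta)$ over $F_1$. Its transcendence degree over $\mathbb R$ is $Kr$. $\square$

For $x\in F^I$ and $y\in F^J$, let $u(x,y)\in F^{r+s}$ have the *old* coordinates $x'P_iy$ and the *new* coordinates $x'Q_jy$. If a combination of such vectors has all new coordinates zero, then comparing the two solutions shows that its old part $z$ satisfies $Cz=0$.

Given vectors $x_\alpha$ and $y_\beta$, we call a pair of index sets $(X,Y)$ a *window*, with *rows* $X$ and *columns* $Y$. Let $E(X,Y)$ be the span of the $u(x_\alpha,y_\beta)$ with $\alpha\in X$ and $\beta\in Y$. Let $Z(X,Y)$ be its subspace on which the new coordinates vanish.

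**Lemma 3.** *Let $x_1,\dots,x_p$ be independent, and likewise $y_1,\dots,y_p$. Suppose that, for every window, at most $|X|+|Y|+N$ new coordinates are not identically zero on $E(X,Y)$. If $p\ge\max(N,8e)$ and $K\ge12p^2$, then every window satisfies*

$$\dim Z(X,Y)=O(e^2+e\sqrt N).$$

**Proof.** It suffices to treat the full window. Let $\rho$ and $\delta$ be the dimensions of its spaces $E$ and $Z$. Then $\rho\le\delta+3p$ and $\rho\le p^2$. We build a field with few parameters that contains the elements of all $x_\alpha$ and $y_\beta$. A vector is called *known* once its elements have been adjoined.

Any vector can be made known at a cost of $r$ parameters. There is also a cheap way. Suppose that $u(x_\alpha,y)$ lies in the space $E$ of a known window, where $y$ is a nonzero combination of known $y_\beta$. Adjoin the at most $p+\rho$ coefficients of this relation. Then $x_\alpha'a_i$ is known whenever $y'b_i\ne0$, which holds for at least $r-J+1=I-e$ indices. By (2), another $e$ such values determine $x_\alpha$. The cost is at most $p+\rho+e\le\delta+5p$. The same argument applies with $x$ and $y$ interchanged.

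Starting from the empty window, add a row and a column in turn, keeping all vectors $u(x_\alpha,y_\beta)$ of the window independent, until the next step is impossible. Let $\kappa$ be the smaller side of the resulting window. Make its at most $2\kappa+1$ vectors $x_\alpha$ and $y_\beta$ known at full cost. Suppose that the impossible step was the addition of a row; the other case is symmetric. Then every remaining $x_\alpha$ can be made known cheaply.

Next, take all $p$ rows and add the remaining columns one at a time. Each column either raises $\dim E$ by $p$, or satisfies a relation that makes it cheap. The former happens at most $\rho/p$ times. Finally, a basis of $Z$ requires at most $\delta\rho$ coefficients. Lemma 2 gives

$$K\delta\le(2\kappa+1+\rho/p)\,r+2p(\delta+5p)+\delta p^2.$$

Using $r\le2eK$, $\rho\le\delta+3p$, $p\ge8e$ and $K\ge12p^2$, we obtain

$$\delta\le 8e\kappa+16e+2. \tag{9}$$

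It remains to bound $\kappa$. We have a $\kappa\times\kappa$ window with $\dim E=\kappa^2$. Its space $Z$ has dimension $\delta_1\ge\kappa^2-2\kappa-N$. Lemma 2 gives $K\delta_1\le2\kappa r+\delta_1\kappa^2$, and hence $\delta_1\le8e\kappa$. It follows that $\kappa\le8e+2+\sqrt N$. Together with (9), this proves the lemma. $\square$

Notice that the bound does not depend on $p$. This allows us to pass from small windows to the whole space.

**Lemma 4.** $v=O(e^2)$.

**Proof.** We first choose suitable bases. Let $p_0$ be a large constant multiple of $e^2$. There are no $p_0$-dimensional subspaces $\mathcal A$ and $\mathcal B$ with $x'Q_jy=0$ for all $x\in\mathcal A$, $y\in\mathcal B$ and all $j$. Otherwise Lemma 1 and Lemma 3, with $N=0$, would give $2p_0-e-1=O(e^2)$.

Choose disjoint subsets $G$ and $H$ of $\{1,\dots,s\}$, with $|G|\le I-p_0$ and $|H|\le J-p_0$, such that the $g_j$ ($j\in G$) are independent and the $h_j$ ($j\in H$) are independent. Take $|G|+|H|$ maximal. If $|G|<I-p_0$, then every $g_j$ with $j\notin H$ lies in the span of those with $j\in G$. The annihilators of the two independent sets would then contain subspaces of the kind just excluded. Hence $|G|=I-p_0$, and similarly $|H|=J-p_0$. At most $2p_0$ indices lie outside $G\cup H$.

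Extend the two independent sets to bases of $F^I$ and $F^J$, and let $x_1,\dots,x_I$ and $y_1,\dots,y_J$ be the dual bases. Each $x_\alpha$ is orthogonal to all but at most one $g_j$ with $j\in G$, and similarly for $y_\beta$. Hence the assumption of Lemma 3 on new coordinates holds with $N=2p_0$.

Define the *excess* of a window as $\dim E(X,Y)-|X|-|Y|$. By Lemma 1, every window with nonempty sides has excess at least $-e-1$. By Lemma 3 there is an integer $\gamma=O(e^2)$, with $\gamma\ge N$, such that windows with sides at most $p$ have excess at most $\gamma$. Here we may take

$$\lambda=\gamma+e+2,\qquad p=\lambda^2+3\lambda=O(e^4),$$

since (6) gives $K\ge12p^2$ and $I,J\ge p$. We show that the full $I\times J$ window also has excess at most $\gamma$.

Start from a $1\times1$ window. As long as adding one or two indices raises the excess, add them. This stops after fewer than $\lambda$ steps, at a *base window* with at most $2\lambda$ indices. Let $E_*$ be its space.

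Adding one further row or column enlarges $E_*$ by a subspace of $F^{r+s}/E_*$ of dimension 0 or 1. Group the remaining indices into classes according to this subspace. A class has at most $\lambda$ rows, since adding $\lambda+1$ of them would give excess at most $\gamma-\lambda<-e-1$. Likewise it has at most $\lambda$ columns.

Let $E_0$ be the space of the base window enlarged by the class of the zero subspace. For any other class $\ell$, let $E_\ell$ be the space obtained by adding $\ell$ as well. We claim that the full space $E$ is the sum of $E_0$ and the $E_\ell$. We only need to consider $u(x_\alpha,y_\beta)$ with $\alpha$ and $\beta$ in different nonzero classes. Adding both indices enlarges $E_*$ by at most two dimensions. Their two distinct lines already account for these, which proves the claim.

Now start from $E_0$, and add a space $E_\ell$ whenever it raises the dimension of the current sum by more than $|\ell|$. After $n$ steps, this dimension exceeds the number of indices involved by at least $n-e-1$. The sum lies in the space of a window with sides at most $(n+3)\lambda$. Hence $n=\lambda$ is impossible, and the process stops with a sum whose dimension exceeds its number of indices by at most $\gamma$. Each remaining $E_\ell$ adds at most $|\ell|$ dimensions.

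Thus the full space $E$ has dimension at most $I+J+\gamma$. Since row rank equals column rank, this dimension is $\dim\mathcal S=r+v$. Hence $v\le\gamma+e+1$. $\square$

## 4. Curves of rank-1 matrices

By a *curve* we mean an irreducible projective curve over $F$ whose points are rank-1 matrices $gh'$, taken up to scale. For a curve $\Gamma$, let $I_\Gamma$ and $J_\Gamma$ be the dimensions of the spans of its vectors $g$ and $h$. Let $\langle\Gamma\rangle$ be the span of its matrices. We call $\Gamma$ *full* if $I_\Gamma=I$ and $J_\Gamma=J$.

The next lemma is the known linear form of the theorems of Cauchy–Davenport and Vosper (see Bachoc et al., 2017). We include a proof for completeness.

**Lemma 5.** *Every curve satisfies $\dim\langle\Gamma\rangle\ge I_\Gamma+J_\Gamma-1$. If $\Gamma$ is full and equality holds, then, in suitable bases of $F^I$ and $F^J$, the space $\langle\Gamma\rangle$ consists of all Hankel matrices.*

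**Proof.** The coordinates of $g$ and $h$ span subspaces $W_1$ and $W_2$ of the function field of $\Gamma$, of dimensions $I_\Gamma$ and $J_\Gamma$. Their products span a space $W_1W_2$ of dimension $\dim\langle\Gamma\rangle$. At a smooth point, the nonzero functions in an $n$-dimensional space have exactly $n$ different orders. Orders add under multiplication, and sets of $n_1$ and $n_2$ integers have at least $n_1+n_2-1$ sums. This proves the inequality.

In the case of equality, let $\eta_1,\dots,\eta_J$ be a basis of $W_2$ with strictly increasing orders, and let $\xi\in W_1$ have the lowest order. The functions $\xi\eta_1,\dots,\xi\eta_{J-2}$ have distinct orders, lower than all orders in $W_1\eta_{J-1}+W_1\eta_J$. Hence the nonconstant function $\tau=\eta_J/\eta_{J-1}$ satisfies $\dim(W_1+\tau W_1)\le I+1$.

For $f\in W_1$, the successive requirements $\tau f\in W_1,\dots,\tau^{I-1}f\in W_1$ therefore impose at most one linear condition each. So $W_1$ has a basis $f,\tau f,\dots,\tau^{I-1}f$, and

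$$W_1W_2=f\,(W_2+\tau W_2+\dots+\tau^{I-1}W_2).$$

Each new summand raises the dimension, because $\tau$ is transcendental over $F$. Equality thus forces $\dim(W_2+\tau W_2)=J+1$. As before, $W_2$ has a basis in geometric progression with ratio $\tau$. These two bases give the Hankel form. $\square$

Suppose that $\Gamma$ lies in $\mathcal S$ and that $I_\Gamma<I$. Lemma 5 and (8), with $V=0$, give $J_\Gamma\le v+1<J$. The symmetric argument then gives $I_\Gamma\le v+1$. Hence every curve in $\mathcal S$ is either full or satisfies

$$I_\Gamma\le v+1,\qquad J_\Gamma\le v+1. \tag{10}$$

**Lemma 6.** *There are subspaces $U_1\subset F^I$ and $V_1\subset F^J$ of dimension $O(v^4)$ with the following property. If $gh'\in\mathcal S$, $g\notin U_1$ and $h\notin V_1$, then $\dim(\mathcal S\cap T(Fg,Fh))\le2$, and every curve in $\mathcal S$ through $gh'$ is full.*

**Proof.** Put $\varphi(U,V)=\dim(\mathcal S\cap T(U,V))-\dim U-\dim V$. Start from $U=0$ and $V=0$. As long as $\varphi$ can be raised by enlarging $U$ and $V$ by at most $v+1$ dimensions in total, do so. By (8), this stops after at most $v$ steps, with $\dim U+\dim V=O(v^2)$. All subspaces here are proper, by Lemma 4 and (6).

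The space $\mathcal S\cap T(U,V)$ has dimension $O(v^2)$, and its matrices have rank $O(v^2)$. It is therefore contained in $U_1\otimes V_1$ for some $U_1\supseteq U$ and $V_1\supseteq V$ of dimension $O(v^4)$. Let $g$ and $h$ be as in the statement. For $x\in U$, $y\in V$ and $M\in U\otimes V$, reduction modulo $U_1$ and modulo $V_1$ shows that

$$xh'+gy'+M\in\mathcal S\quad\text{implies}\quad x=0\ \text{ and }\ y=0. \tag{11}$$

The intersection of $T(Fg,Fh)$ and $T(U,V)$ consists of the matrices $xh'+gy'$ with $x\in U$ and $y\in V$. By (11), it meets $\mathcal S$ only in zero. If $\mathcal S\cap T(Fg,Fh)$ had dimension 3 or more, adding $g$ to $U$ and $h$ to $V$ would raise $\varphi$. This proves the first statement.

Next, suppose that a curve $\Gamma$ in $\mathcal S$ through $gh'$ satisfies (10). Project it to $(F^I/U)\otimes(F^J/V)$. If the image were a single point, all but finitely many points of $\Gamma$ would have the form $(g+x)(h+y)'$ with $x\in U$ and $y\in V$. Subtracting $gh'$ and applying (11) shows that this is impossible.

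So the closure of the image is a curve $\Delta$. We may assume that $I_\Delta\le J_\Delta$, and then $J_\Delta\ge2$. By Lemma 5, $\dim\langle\Delta\rangle\ge I_\Delta+1$. Adding the vectors $g$ of $\Gamma$ to $U$ raises $\dim U$ by $I_\Delta\le v+1$, and raises $\dim(\mathcal S\cap T(U,V))$ by at least $I_\Delta+1$. This contradicts the choice of $U$ and $V$. $\square$

## 5. Proof of Theorem 2

We first count the parameters needed to describe $\mathcal P\cap\mathcal Q$. Number the $Q_j$ so that $Q_1,\dots,Q_v$ form a basis of $\mathcal S$ modulo $\mathcal P$. For $j>v$, write

$$Q_j=M_j+N_j,\qquad M_j\in\mathcal P,\quad N_j\in\operatorname{span}(Q_1,\dots,Q_v).$$

The $M_j$ form a basis of $\mathcal P\cap\mathcal Q$, and each has rank at most $v+1$.

The elements of a single $M_j$ involve at most $2v+2$ parameters. Indeed, let $\partial$ be a derivation of $F$ over $\mathbb R$. Then $\partial M_j\in\mathcal P$, because the $P_i$ are real. By the product rule, $\partial M_j$ also lies in $T(U,V)$, where $U$ and $V$ are the column and row spaces of $M_j$. The bound now follows from (7) and the Jacobian criterion for algebraic independence.

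Let $U_2$ be spanned by $U_1$ and $g_1,\dots,g_v$, and let $V_2$ be spanned by $V_1$ and $h_1,\dots,h_v$. Call $j>v$ *regular* if $g_j\notin U_2$ and $h_j\notin V_2$. The other $Q_j$ are independent elements of $\mathcal S\cap T(U_2,V_2)$. By (8) there are $O(v^4)$ of them, so their $M_j$ together involve $O(v^5)$ parameters.

For regular $j$, the vectors $g_j$ and $h_j$ lie outside the column and row spaces of $N_j$. Hence these spaces are contained in the column and row spaces of $M_j=g_jh_j'-N_j$. It follows that $N_j$ involves $O(v^2)$ parameters. The span $\mathcal N$ of the regular $N_j$ has dimension at most $v$, and so has a basis involving $O(v^3)$ parameters.

Thus there is an algebraically closed subfield $F_1$ of $F$, with $O(v^5)$ parameters, over which $\mathcal N$ and all nonregular $M_j$ are defined.

For regular $j$, let $\Gamma_j$ be the Zariski closure over $F_1$ of the projective point $Q_j$. It remains irreducible over $F$, and its dimension is the transcendence degree of this point over $F_1$. It consists of rank-1 matrices in $\mathcal P\oplus\mathcal N\subseteq\mathcal S$. The tangent space to its cone at $Q_j$ lies in $\mathcal S\cap T(Fg_j,Fh_j)$. By Lemma 6, $\Gamma_j$ is therefore a point or a full curve. Let $n$ be the number of regular $j$ for which it is a curve.

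For regular $j$, the matrix $M_j$ is the projection of $Q_j$ onto $\mathcal P$ along $\mathcal N$. Hence $\mathcal P\cap\mathcal Q$ is defined over a field with at most $n+O(v^5)$ parameters. This space contains all slices $X_k$, and it has codimension $r-s+v\ge v$ in $\mathcal P$. Its equations, in the basis $P_1,\dots,P_r$, are vectors $z$ with $Cz=0$. Lemma 2 yields

$$Kv\le n+c_1v^5,\qquad n\le r, \tag{12}$$

where $c_1$ is an absolute constant.

By Lemma 4 and (6), we have $c_1v^4\le K/2$, so (12) gives $n\ge Kv/2$. This has two consequences. First, $\mathcal S$ contains a full curve $\Gamma$, and Lemma 5 gives $r+v\ge I+J-1$, that is, $v\ge e$. Second, $v\le2r/K\le4e$. Using (12) and (6) once more,

$$Kv\le r+c_1(4e)^5<(e+1)K.$$

Hence $v=e$, and $\mathcal S=\langle\Gamma\rangle$ has dimension $I+J-1$.

By Lemma 5, we may choose bases in which $\mathcal S$ is the space of Hankel matrices. Its rank-1 elements are the nonzero multiples of

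$$R(t)=(1,t,\dots,t^{I-1})'(1,t,\dots,t^{J-1}),\qquad t\in F\cup\{\infty\},$$

with the usual interpretation at $\infty$. Thus $P_i=\mu_iR(t_i)$, with $\mu_i\neq0$ and distinct $t_i$, and $Q_j$ is proportional to some $R(\tau_j)$.

Next, we show that the $t_i$ can be taken real. Given four indices, choose $I-2$ others, and let $x_1,x_2$ be a real basis of the vectors orthogonal to those $I-2$ columns of $A$. On the four indices, the real ratio $x_1'a_i:x_2'a_i$ is a Möbius transform of $t_i$. Hence all cross-ratios of the $t_i$ are real. A Möbius transformation amounts to another change of bases, so we may assume that all $t_i$ are real and that all $t_i$ and $\tau_j$ are finite.

The row space of $A$ over $F$ is now spanned by the vectors $(\theta_it_i^l)_{i\le r}$, $0\le l<I$, for certain nonzero $\theta_i$. The requirement that these vectors lie in the row space is a real linear system in $\theta$. So $\theta$ can be chosen real, without zero elements. The same holds for $B$. Hence $(A,B)$ is a Vandermonde pair.

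Finally, suppose that $r\le eK$, and put $w(t)=\prod_j(t-\tau_j)$. For $0\le l<e$, the polynomial $t^lw(t)$ has degree at most $I+J-2$. It is therefore the value at $R(t)$ of a linear function on $\mathcal S$. This function vanishes on $\mathcal Q$, and hence on all slices. Thus

$$\sum_{i=1}^r\mu_iw(t_i)\,(1,t_i,\dots,t_i^{e-1})'\otimes c_i=0. \tag{13}$$

The $r$ Kronecker products in (13) are independent when the $c_i$ are unit vectors, each used at most $e$ times. Since the $t_i$ are real, they are also independent for indeterminate $C$. So $w(t_i)=0$ for all $i$. As $s\le r$, this gives $\mathcal Q=\mathcal P$, which contradicts $v\ge1$.

Hence $r>eK$. Together with Example 1, this completes the proof of Theorem 2. $\square$

## 6. Discussion

For arrays satisfying our size condition, one random component matrix replaces the term $r-K+1$ in Kruskal's condition (3) by $r/K$, and no further improvement is possible in terms of k-ranks.

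Theorem 2 also shows what survives of the conjecture of Ten Berge and Sidiropoulos (2002) when $r=I+J-2$ and the array is large. With random $C$, Kruskal's condition then reads $K\ge r$. For a Vandermonde pair it is necessary. For every other pair satisfying (2), $K\ge(r+c)/2$ already gives uniqueness with probability 1.

Some size condition is needed. The values $I=3$, $J=5$, $K=3$ and $r=5$ satisfy (4). Up to the order of the modes, however, this is the $3\times3\times5$ case of Ten Berge (2004) and Stegeman and Ten Berge (2006), in which random component matrices give six solutions. We have not computed $c$, and we do not claim that the exponent 8 is optimal. In particular, our proof does not determine the exact bound when $K$ is fixed and $I$ and $J$ grow.
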